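# Optimal Cardinality Estimation of Unions of Replicated Sets with Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $m$ machines sketch their sets to estimate the size $n$ of the union, an item is often held by many of them. We determine how far this replication can reduce the error. Each machine sends one message, random hash functions are free, and size is measured in expected bits. Let $f_x$ be the number of sets containing $x$, and let $w$ be non-increasing with $f^2w(f)$ non-decreasing. We show that mean squared error $n\sum_x w(f_x)$ on every input costs
$$\Theta\Big(\sum_{f=1}^m \frac{1}{f^2w(f)}\Big)$$
bits per machine, up to an additive $O(\log\log U)$. This holds for $m\ge4$, $w(1)$ below an absolute constant, and universe size $U\ge 1/w(m)$. The upper bound is attained by an unbiased estimator, and the lower bound covers all sketches and estimators. In particular, a relative variance of $\varepsilon^2$ can be divided by the harmonic mean of the multiplicities. This costs a factor $\log m$ in size, and that factor is necessary.

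**CCS Concepts:** Theory of computation → Sketching and sampling; Communication complexity.

**Keywords:** distinct counting; coordinated sampling; lower bounds

## 1. INTRODUCTION

Suppose machines hold sets $A_1,\dots,A_m$ and each sends a sketch to a reducer, which estimates $n=|\bigcup_i A_i|$. The usual sketches of size $k$ give relative variance of order $1/k$, although the reducer receives $m$ of them. We ask how accurate the estimate can be when all $m$ sketches are put to use.

Ting [14] exhibits two gains from merging many MinCount sketches. For nearly disjoint sets of similar size, retaining more than $k$ hash values gives a large improvement. For identical sets, averaging the streaming estimates of [3, 13] over independent arrival orders lowers the variance from $n^2/2k$ towards $n^2/3k$. The remaining variance is caused by the shared hash values, and further sketches do not remove it.

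Independent hash functions would remove this floor if the sets were known to be identical. But the overlap is unknown, and the shared hash is what allows the reducer to measure it. Sketches must be correlated to detect duplicates, and nearly independent for their errors to average out.

We find the optimal compromise. Let $f_x$ be the number of sets containing $x$. For every regular function $w$, we determine the sketch size needed for mean squared error $n\sum_x w(f_x)$, up to a constant factor and an additive $O(\log\log U)$. Here $U$ is the size of the universe. Section 3 gives the model and the regularity condition. The lower bounds require sufficiently small $w(1)$ and a sufficiently large universe. The schemes need no promise about the overlap.

Two cases illustrate the result. For fixed $0\le\alpha<1$, the choice $w(f)=\varepsilon^2/f^\alpha$ costs only a constant factor more than the classical guarantee $w=\varepsilon^2$. The choice $w(f)=\varepsilon^2/f$ gives relative variance $\varepsilon^2/H$, where $H$ is the harmonic mean of the multiplicities. It costs $\Theta(\varepsilon^{-2}\log m)$ bits, apart from the additive term. If every item lies in a constant fraction of the sets, the variance is therefore within a factor $O(\log m)$ of that of a single standard sketch as large as all $m$ messages together.

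Better estimators for standard sketches cannot achieve this. If all machines apply the same sketching function, the second guarantee requires $\Omega(m/\varepsilon^2)$ bits. The same is true of pairwise merging along a fixed balanced tree, whereas our sketch can be merged along a random one. We also give tight bounds for power laws $w$ when the error is scaled by a known bound on the individual set sizes, and a simple sampling sketch for intersections of unions.

## 2. EXISTING METHODS

A Flajolet–Martin sketch [8] compressed to its entropy has relative variance $O(1/k)$ with $O(k)$ bits, plus a term depending on the universe [12]. The merged sketch depends only on the union, so replication does not affect its error.

Cohen and Kaplan [4], Dasgupta et al. [6], and Ting [14] use samples that an ordinary merge discards. For large sets, Ting's untruncated union has variance about $n\max_i|A_i|/k$. The long combination estimator of [4] has variance about $\sum_x\min_{i:x\in A_i}|A_i|/k$. Both are of order $n^2/k$ when each set is a constant fraction of the union.

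Cohen and Kaplan [5] also study independent samples with known seeds. For two sets with Jaccard similarity $J$ and a small sampling rate $p$, they obtain variance about $(1-J)n/4p^2+Jn/2p$. This helps for identical sets but is much worse otherwise. A variance proportional to $\sum_x1/f_x$ arises in the coverage method of Karp, Luby, and Madras [11], which needs follow-up membership queries.

Woodruff and Zhang [16] prove that $\Omega(m/\varepsilon^2)$ total bits are needed in the worst case, even with interaction. Diakonikolas et al. [7] improve on the worst case when few items are shared. We treat the opposite source of savings, in which sharing makes the problem easier.

Our estimator uses the telescoping idea of multilevel Monte Carlo [9]. Its components are difference estimators in the spirit of [17], built from fractional-power statistics like those of [15]. The lower bound uses conditional information as in [2], hides rare items among common ones as in [16], and reduces estimation to detecting a weak correlation as in [10]. Its new step shows that the costs of different multiplicity scales add.

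## 3. NOTATION AND ASSUMPTIONS

The sets lie in $[U]=\{1,\dots,U\}$, and $m,U\ge4$. A *scheme* has a free public random string $\omega$, independent of the input, which includes all hash functions and coins. Machine $i$ sends a message $M_i$ determined by $i$, $A_i$, and $\omega$. The message comes from a prefix-free code that may depend on $i$ and $\omega$. The reducer computes $\hat n$ from the messages and $\omega$. The *size* of the scheme is the maximum of $\mathbb E|M_i|$ over $i$ and $A_i$.

A *profile* is a function $w:[m]\to(0,1]$ such that $w(f)$ is non-increasing and $f^2w(f)$ is non-decreasing. Set $w(f)=w(m)$ for $f>m$, and define
$$\Phi=\sum_{x\in\bigcup_iA_i}w(f_x),\qquad K_t=\sum_{1\le f\le t}\frac1{f^2w(f)}.$$
The terms of $K_t$ are non-increasing, so $K_{2m}\le2K_m$ and $K_m\le7K_{m/4}$.

A scheme is *$w$-accurate* if $\mathbb E(\hat n-n)^2\le n\Phi$ on every input. It is *$(w,a)$-accurate* if $\mathbb E(\hat n-n)^2\le a\Phi$ whenever all $|A_i|\le a$, where the integer $a$ is known to the scheme. We write $\log$ for the binary logarithm and measure information in nats.

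## 4. COMPONENT ESTIMATORS

We will average many estimates of differences $|C|-|A|$ with $A\subseteq C$. These estimates must be unbiased, with variance proportional to $|C\setminus A|$.

A *cell of mass $p$* is a public random subset of $[U]$ containing each item independently with probability $1-e^{-p}$. Cells are independent given their masses. A set $A$ *hits* the cell if they intersect, which has probability $1-e^{-p|A|}$. The *pattern* of $A$ records which cells it hits. The pattern of a union is the bitwise OR of the patterns.

### 4.1 Sets of unknown size

LEMMA 1. *For every $k>0$ there is a random family of cells, whose masses have mean intensity $3k\,dp/p$, and a function $\hat N$ of the pattern such that $\hat N(\emptyset)=0$, $\mathbb E\hat N(A)=|A|$, and*
$$\mathrm{Var}\big(\hat N(C)-\hat N(A)\big)\le19\,|C\setminus A|\,|C|/k\qquad(A\subseteq C).$$

PROOF. First let $k\ge1$. Draw masses from a Poisson process of intensity $k\,dp/p$ on $(0,\infty)$, and put
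$$G(A)=\frac1{3\Gamma(2/3)k}\sum_{\text{cells hit by }A}p^{-1/3}.$$
Write $y=|A|^{1/3}$ and $z=|C|^{1/3}$. For $0<\theta<1$,
$$\int_0^\infty(1-e^{-pt})p^{-1-\theta}dp=\Gamma(1-\theta)t^\theta/\theta.$$
Campbell's formulas for the mean and variance of a Poisson sum give $\mathbb EG(A)=y$ and
$$\mathrm{Var}\big(G(C)-G(A)\big)=\frac{\Gamma(1/3)}{6\Gamma(2/3)^2}\,\frac{z^2-y^2}{k}\le\frac{z^2-y^2}{4k}.$$
In particular, $\mathrm{Var}\,G(A)\le y^2/4k$.

Let $\hat N$ be the product of three independent copies of $G$. Changing one factor at a time writes $\hat N(C)-\hat N(A)$ as a sum of three terms $DP$. Here $D$ is the increment of one copy and $P$ is the product of the other two, each evaluated at $A$ or $C$. The factors $D$ and $P$ are independent, with $\mathbb EP^2\le2z^4$ and $\mathrm{Var}\,P\le z^4/k$. Hence
$$\mathrm{Var}(DP)=\mathrm{Var}(D)\,\mathbb EP^2+(\mathbb ED)^2\,\mathrm{Var}\,P\le\frac{2(z-y)z^5}{k}\le\frac{2(z^3-y^3)z^3}{k}.$$
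The variance of the sum is at most nine times this bound, which gives the constant 18.

For $k<1$, use the construction for $k=1$ with probability $k$ and divide its estimate by $k$. Otherwise use no cells and return zero. With $d=|C\setminus A|$, the variance is at most $(18d|C|+d^2)/k$. □

Patterns can be entropy coded, as in [12].

LEMMA 2. *Take finitely many families from Lemma 1 whose parameters sum to $\kappa$. The joint pattern of any set has a prefix-free encoding of expected length $O(\kappa+\log\log U)$.*

PROOF. Give the empty set a special symbol. For each power of two $u\le U$, let $P_u$ be the law of the pattern of a $u$-element set, given the masses. Encode $u$, followed by a codeword of length $\lceil-\log P_u(\text{pattern})\rceil$. Such codewords exist by Kraft's inequality. The encoder chooses the best $u$.

To bound the length, consider $u\le|A|<2u$. The probabilities that $A$ hits and misses a cell are each at most twice their values under $P_u$. A cell therefore contributes at most $2h(e^{-pu})$ in expectation, where $h$ is binary entropy. Finally, $\int_0^\infty h(e^{-pu})\,dp/p$ is finite and independent of $u$. □

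### 4.2 Sets of bounded size

LEMMA 3. *Let $k>0$ and $g,a\ge1$. There is a random family of cells and a function $\hat N$ of the pattern such that $\hat N(\emptyset)=0$ and, whenever $A\subseteq C$ and $|C|\le ga$,*
$$\mathbb E\hat N(A)=|A|,\qquad\mathrm{Var}\big(\hat N(C)-\hat N(A)\big)\le16\,|C\setminus A|\,a/k.$$
*If $|A|\le a$ and $P$ is the law of independent Bernoulli$(1/8g)$ bits, then $\mathbb E[-\log P(\text{pattern of }A)]=O(k\log 2g)$.*

PROOF. Take a Poisson number of independent lists of cells, with mean $\lambda=2kg$. Each list has length at least $t$ with probability $2^{1-t}$, and each cell has mass $p=1/(8ga)$. For one list, define
$$T(A)=\sum_{t=1}^{\text{length}}\frac{2^{t-1}}{t}\,\mathbf 1(A\text{ hits the first }t\text{ cells}).$$
Put $u_A=1-e^{-p|A|}\le1/8$. Then $\mathbb ET(A)=\sum_tu_A^t/t=p|A|$.

Let $d=|C\setminus A|$. The $t$th term differs between $A$ and $C$ with probability
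$$2^{1-t}(u_C^t-u_A^t)\le t\,16^{1-t}pd.$$
Minkowski's inequality gives $\|T(C)-T(A)\|_2\le2\sqrt{pd}$. Let $\hat N$ be the sum of $T$ over the lists, divided by $\lambda p$. It is unbiased, and its increment has variance at most $4d/(\lambda p)=16da/k$.

The expected number of cells is $4kg$. A set of size at most $a$ hits each with probability at most $1/8g$. Each cell thus contributes $O(g^{-1}\log2g)$ to the expected code length. □

## 5. MULTILEVEL ESTIMATOR

Let $L=\lceil\log m\rceil$. Place the sets at distinct, uniformly random leaves of a complete binary tree of depth $L$. The placement is public, and unused leaves hold empty sets. Write $A_v$ for the union of the sets below node $v$, $j(v)$ for its depth, and $v0,v1$ for its children. Define $D_v=|A_v|$ at a leaf, and
$$D_v=|A_v|-\tfrac12\big(|A_{v0}|+|A_{v1}|\big)$$
at an internal node. Telescoping gives $n=\sum_v2^{-j(v)}D_v$.

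Give each node of depth $j$ an independent family of cells with parameter
$$k_j=\frac{1000}{2^jw(2^j)}.$$
A machine sends its pattern for all families on the path from its leaf to the root. By taking ORs, the reducer obtains the patterns of $A_v,A_{v0},A_{v1}$ in the family of $v$. Replacing cardinalities by that family's estimator gives $\hat D_v$. The final estimate is
$$\hat n=\sum_v2^{-j(v)}\hat D_v.\tag{1}$$

An item of multiplicity $f$ contributes to $D_v$ mainly at depths near $\log f$. Higher in the tree, both children usually contain it. Lower in the tree, most nodes do not contain it. Near depth $\log f$, the estimate averages about $f$ independent families.

THEOREM 4. *Let $w$ be any profile.*

*(a) With the families of Lemma 1, estimator (1) is unbiased and $w$-accurate. The size is $O(K_m+\log\log U)$.*

*(b) With the families of Lemma 3, taking $g=2^{L-j}$ at depth $j$, it is unbiased when all $|A_i|\le a$, and it is $(w,a)$-accurate. The size is $O\big(\sum_{j=0}^L(L-j+1)k_j\big)$.*

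PROOF. Put $s=n$ in case (a) and $s=a$ in case (b). Given the placement, the $\hat D_v$ are independent and unbiased. Each is an increment of $\hat N$ or an average of two increments, so its conditional variance is at most $19sD_v/k_{j(v)}$.

Let $\psi(y)=\min\{y,e^{-y}\}$. Consider an internal node $v$ of depth $j$, and put $y=f_x/2^{j+1}$. The item $x$ lies in a given child with probability at most $y$. It misses a given child with probability at most $(1-2^{-j-1})^{f_x}\le e^{-y}$. Its expected contribution to $D_v$ is therefore at most $\psi(y)$. At a leaf, $y\le1/2$ and the contribution is $2y=2\psi(y)$. There are $2^j$ nodes at depth $j$, so
$$\mathrm{Var}\,\hat n\le\frac{38s}{1000}\sum_x\sum_{j=0}^Lw(2^j)\,\psi(f_x/2^{j+1}).$$

Fix $f=f_x\ge1$. Terms with $2^j\ge f$ sum to at most $w(f)$. In the other terms, $y>1/2$ and $w(2^j)\le4y^2w(f)$. Since $4y^2e^{-y}\le5.4/y$ and these values of $1/y$ sum to at most 4, the inner sum is at most $23w(f)$. Thus
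$$\mathrm{Var}\,\hat n\le\tfrac78s\Phi.\tag{2}$$

Grouping the terms of $K_{2^L}$ into dyadic blocks gives $\sum_jk_j\le2000K_{2^L}\le4000K_m$. Lemma 2 now gives the size in (a). For (b), encode the joint pattern using the product of the laws in Lemma 3. A machine whose set is larger than $a$ sends the message of the empty set. □

## 6. LOWER BOUND

The idea is easiest to see for sampling. To learn how the copies of an item of multiplicity $f$ overlap, about $m/f$ machines must watch for that item. With far fewer, two holders rarely both report it. With far more, the additional reports are redundant. So one allocation of attention cannot be efficient at two very different multiplicities. We now make this precise for arbitrary messages.

Throughout this section, let $\Lambda=4\cdot10^8$ and $c_0=1/(8\Lambda)$. Let $w$ be a profile and $\rho,a$ integers satisfying
$$w(1)\le c_0,\qquad1\le\rho\le m/4,\qquad a\ge1/w(m),\qquad N:=\rho a\le U.\tag{3}$$
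If $\rho>1$, assume also that $a\ge6\ln(20m)$. Fix a scheme of size $B$ such that
$$\Pr\big[(\hat n-n)^2\le20a\Phi\big]\ge0.95\tag{4}$$
for every input in $[N]$ with all $|A_i|\le a$.

### 6.1 Input distributions

Call the first $\ell=\lfloor m/2\rfloor$ machines *left* and the others *right*. Put $b=1/(2\rho)$, so that $b\ell\ge1$ and $a=2bN$.

Set $\mu_1=1$. Let $\mu_{r+1}$ be the least power of two with $w(\mu_{r+1})\le w(\mu_r)/2$, provided there is one not exceeding $b\ell$. Let $\mu_R$ be the last value, and write $w_r=w(\mu_r)$. Summing first over dyadic blocks and then between consecutive $\mu_r$ gives
$$K_{m/(4\rho)}=K_{b\ell}\le\sum_{2^j\le b\ell}\frac1{2^jw(2^j)}\le4\sum_{r=1}^R\frac1{\mu_rw_r}.\tag{5}$$
Define
$$q_r=\frac{\mu_r}{\ell}\le b,\qquad\eta_r=\frac18\Big(\frac{w_r}{w_1}+\frac{w_R}{w_r}\Big).$$
The $w_r$ at least halve at each step, so $\eta_0:=1-\sum_{r\ge1}\eta_r\ge1/2$.

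Generate the items $x\in[N]$ independently. Draw a type $Z_x$ with $\Pr(Z_x=r)=\eta_r$, and an independent uniform sign $Y_x$. Then define a rate $Q_x$ as follows.

- If $Z_x=0$, let $Q_x=b$.
- If $Z_x=r\ge1$ and $Y_x=+$, let $Q_x=q_r$.
- If $Z_x=r\ge1$ and $Y_x=-$, let $Q_x$ be $0$ or $2q_r$ with equal probability.

Each left machine receives $x$ independently with probability $Q_x$.

The right inputs depend on a scale $r\ge1$ and a correlation $\delta\in[0,1]$. If $Z_x=r$, draw a sign $W_x$ that equals $Y_x$ with probability $(1+\delta)/2$. Otherwise set $W_x=+$. Each right machine receives $x$ independently with probability $b$ if $W_x=+$, and never if $W_x=-$.

Call the resulting distribution $\mathcal P_{r,\delta}$. The left inputs have the same law for every $r$ and $\delta$. This lets us charge all scales to one information budget.

### 6.2 Information in a sketch

Condition on $\omega$ and on the rates $Q_{-x}$ of all items other than $x$. Let $P_i^1$ and $P_i^0$ be the laws of left message $M_i$ with and without $x$ in $A_i$. Put $P_i^t=tP_i^1+(1-t)P_i^0$. Given also $Q_x=t$, the left messages are independent with laws $P_i^t$. Define
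$$\sigma_{ix}(t)=t\sum\frac{(P_i^1-P_i^0)^2}{P_i^t},\qquad\sigma_x=\sum_{i\le\ell}\sigma_{ix}(b),$$
where $0<t<1$ and the first sum runs over messages of positive probability. The function $\sigma_{ix}(t)$ is non-decreasing because $t/P_i^t$ is. The random variable $\sigma_x$ plays the role of the number of machines watching $x$. Its law does not depend on $r$ or $\delta$.

LEMMA 5. $\displaystyle\sum_x\mathbb E\sigma_x\le\frac{12\,\ell B}{b\log(1/b)}.$

PROOF. For Bernoulli distributions, Taylor's formula gives
$$\mathrm{KL}(t\|b)=(t-b)^2\int_0^1\frac{1-u}{y_u(1-y_u)}\,du,\qquad y_u=b+u(t-b).$$
Since $y_u(1-y_u)\le\min\{1/4,b+u\}$, the integral is at least $\max\{2,\ln(1/b)-1\}\ge\frac23\ln(1/b)$.

Let $X_{ix}=\mathbf 1(x\in A_i)$. When $Q_x=b$, the posterior probability of $X_{ix}=1$ given $M_i$ is $bP_i^1/P_i^b$. Its mean is $b$ and its variance is $b(1-b)^2\sigma_{ix}(b)$. Mutual information is the expected divergence of the posterior from the prior. In this case it is therefore at least $\frac16b\ln(1/b)\sigma_{ix}(b)$.

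The event $Q_x=b$ has probability at least $1/2$ and is independent of $(Q_{-x},\omega)$. The bits $X_{ix}$ are independent given $Q$. Hence
$$B\ln2\ge I(M_i;A_i\mid Q,\omega)\ge\sum_xI(M_i;X_{ix}\mid Q,\omega)\ge\frac{b\ln(1/b)}{12}\sum_x\mathbb E\sigma_{ix}(b).$$
Summing over $i\le\ell$ proves the lemma. □

### 6.3 Information about one scale

Let $\Delta(r,\delta)$ be the KL divergence of the law of $\hat n$ under $\mathcal P_{r,\delta}$ from its law under $\mathcal P_{r,0}$.

LEMMA 6. $\displaystyle\Delta(r,\delta)\le\delta^2\eta_r\sum_x\mathbb E\min\{1,q_r^2\sigma_x^2\}.$

PROOF. Let $M$ be the vector of left messages. The laws of $(\omega,Z,M)$ and $(\omega,Z,W)$ do not depend on $\delta$. At $\delta=0$, the vectors $M$ and $W$ are independent given $(Z,\omega)$. The estimate is obtained from $(\omega,M,W)$ by a random map that does not depend on $\delta$. Data processing therefore gives
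$$\Delta(r,\delta)\le I(M;W\mid Z,\omega)\le\sum_xI(M;W_x\mid Z_x,Q_{-x},\omega),\tag{6}$$
with information computed under $\mathcal P_{r,\delta}$.

For the second inequality, apply the chain rule and bound its $x$th term by $I(M,Z_{-x},W_{<x},Q_{-x};W_x\mid Z_x,\omega)$. This equals the displayed term. Indeed, $Q_{-x}$ is independent of $(Z_x,W_x,\omega)$, and $(Z_{-x},W_{<x})$ is independent of $(M,Z_x,W_x)$ given $(Q_{-x},\omega)$.

Only the event $Z_x=r$ contributes to (6). Condition on it and on $(Q_{-x},\omega)$, and write $q=q_r$. Given $Y_x=\pm$, the law of $M$ is
$$P_+=\prod_iP_i^q,\qquad P_-=\frac12\Big(\prod_iP_i^0+\prod_iP_i^{2q}\Big).$$
Given $W_x=\pm$, its law is $\frac12(P_++P_-)\pm\frac\delta2(P_+-P_-)$. Bounding KL divergence by $\chi^2$ divergence shows that the conditional information is at most
$$\frac{\delta^2}2\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\delta^2\min\{1,\chi^2(P_-\|P_+)\}.$$

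Put $\xi_i=q(P_i^1-P_i^0)/P_i^q$. Under $P_+$ these variables are independent and centered, with $\mathbb E\xi_i^2=q\sigma_{ix}(q)\le q\sigma_{ix}(b)$. Moreover,
$$\frac{P_-}{P_+}=\frac12\Big(\prod_i(1-\xi_i)+\prod_i(1+\xi_i)\Big)=\sum_{|S|\text{ even}}\ \prod_{i\in S}\xi_i.$$
The terms involving a single machine have cancelled. By orthogonality,
$$\chi^2(P_-\|P_+)=\sum_{\substack{|S|\text{ even}\\S\ne\emptyset}}\ \prod_{i\in S}\mathbb E\xi_i^2\le\cosh(q\sigma_x)-1.$$
This is at most $q^2\sigma_x^2$ when $q\sigma_x\le1$. Averaging and using $\Pr(Z_x=r)=\eta_r$ completes the proof. □

### 6.4 Information needed for accuracy

LEMMA 7. *For $1\le r\le R$, let $\delta_r=\sqrt{\Lambda w_r/(\rho\eta_r)}$. Then $\delta_r\le1$ and $\Delta(r,\delta_r)\ge1/2$.*

PROOF. The first claim follows from $\eta_r\ge w_r/(8w_1)$ and $w_1\le c_0$. Put $\tau^2=aN\eta_rw_r$. We show that the correlation moves $\mathbb En$ by at least $400\tau$, while $\hat n$ is usually within $175\tau$ of $\mathbb En$.

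Consider an item of type $r$. Given $Y_x=\pm$, it misses all left sets with probability
$$e_+=(1-q_r)^\ell\le1/e,\qquad e_-\ge1/2.$$
Given $W_x=\pm$, it misses all right sets with probability $e'_+=(1-b)^{m-\ell}\le1/e$ or $e'_-=1$. Correlation $\delta$ raises its probability of being absent by
$$\delta(e_--e_+)(e'_--e'_+)/4\ge\delta/50.$$
Other types are unaffected. The two means of $n$ thus differ by at least $\delta_r\eta_rN/50=400\tau$.

Next we bound $\mathbb E\Phi$ under either distribution. Let $X$ be binomial with mean at least $\mu$, where $\mu$ is a positive integer, and put $X'=\max\{X,1\}$. The profile conditions give
$$w(X')\le w(\mu)\Big(1+\frac{\mu^2}{X'^2}\Big)\le w(\mu)\Big(1+\frac{6\mu^2}{(X+1)(X+2)}\Big).$$
Shifting the index in the binomial sum by two gives $\mathbb E[1/((X+1)(X+2))]\le1/(\mathbb EX)^2$. Hence $\mathbb Ew(X')\le7w(\mu)$.

Given $(Q_x,W_x)$, the left and right multiplicities of an item of type $r$ are each identically zero or binomial with mean at least $\mu_r$. Its expected contribution to $\Phi$ is at most $14w_r$. Any other item has binomial right multiplicity with mean at least $\mu_R$, and contributes at most $7w_R$. Since $w_R\le8\eta_rw_r$,
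$$\mathbb E\Phi\le70N\eta_rw_r.$$
Also, $1\le aw_R\le8a\eta_rw_r$ by (3), so $\mathrm{Var}\,n\le N/4\le2\tau^2$.

Each of the following events has probability at most $0.05$.

1. Some set has more than $a$ items. This is impossible if $\rho=1$. Otherwise Chernoff's bound gives probability at most $me^{-a/6}$.
2. All sets have at most $a$ items, but $(\hat n-n)^2>20a\Phi$.
3. $\Phi>1400N\eta_rw_r$.
4. $(n-\mathbb En)^2>40\tau^2$.

Outside these events, $|\hat n-\mathbb En|\le(\sqrt{28000}+\sqrt{40})\tau<175\tau$. The two laws of $\hat n$ therefore put mass at least $0.8$ on disjoint intervals. Their total variation distance is at least $0.6$, and Pinsker's inequality proves the claim. □

THEOREM 8. *Under the assumptions of this section,*
$$B\ge\frac{\log(2\rho)}{768\Lambda}\,K_{m/(4\rho)}.$$

PROOF. Lemmas 6 and 7, with $\mu_r=\ell q_r$, give
$$\frac1{\mu_rw_r}\le\frac{2\Lambda}{\rho\ell}\sum_x\mathbb E\min\{1/q_r,\ q_r\sigma_x^2\}.$$
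The $q_r$ at least double at each step. Splitting at $q_r=1/\sigma$ leaves two geometric sums, so
$$\sum_r\min\{1/q_r,\ q_r\sigma^2\}\le4\sigma\qquad(\sigma\ge0).$$
Summing over $r$ and applying Lemma 5 yields
$$\sum_r\frac1{\mu_rw_r}\le\frac{8\Lambda}{\rho\ell}\sum_x\mathbb E\sigma_x\le\frac{192\Lambda B}{\log(2\rho)}.$$
The theorem follows from (5). □

## 7. OPTIMAL SKETCH SIZES

Combining the two bounds gives the main result.

THEOREM 9. *There are absolute constants $c,C>0$ with the following property. Let $m\ge4$, let $w$ be a profile with $w(1)\le c_0$, and let $U\ge1/w(m)$. The optimal size $B^*$ of a $w$-accurate scheme satisfies*
$$c\sum_{f=1}^m\frac1{f^2w(f)}\ \le\ B^*\ \le\ C\Big(\sum_{f=1}^m\frac1{f^2w(f)}+\log\log U\Big).$$

PROOF. The upper bound is Theorem 4(a). For the lower bound, take $\rho=1$ and $a=U$. Since $n\le a$, Markov's inequality gives (4). Now use Theorem 8 and $K_m\le7K_{m/4}$. □

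Apart from the term $\log\log U$, the size stays bounded as $m$ grows exactly when $\sum_f1/(f^2w(f))$ converges.

When the sets are much smaller than their union, $(w,a)$-accuracy is the stronger requirement. Its cost is as follows.

THEOREM 10. *Let $m\ge4$ and $w(f)=\varepsilon^2/f^\alpha$, where $\alpha\in[0,2]$ is fixed and $\varepsilon^2\le c_0$. Suppose $a\ge\max\{1/w(m),6\ln(20m)\}$ and $U\ge am$. The optimal size of a $(w,a)$-accurate scheme is*
$$\begin{cases}\Theta(\varepsilon^{-2}\log m)&0\le\alpha<1,\\ \Theta(\varepsilon^{-2}\log^2m)&\alpha=1,\\ \Theta(\varepsilon^{-2}m^{\alpha-1})&1<\alpha\le2,\end{cases}$$
*with constants depending only on $\alpha$.*

PROOF. Theorem 4(b) gives size $O\big(\varepsilon^{-2}\sum_{j\le L}(L-j+1)2^{j(\alpha-1)}\big)$, which has the stated order. Markov's inequality gives (4). For the three lower bounds, apply Theorem 8 with $\rho=\lfloor m/4\rfloor$, $\rho=\lfloor\sqrt m/2\rfloor$, and $\rho=1$, respectively. □

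For $\alpha=0$ and $k=\varepsilon^{-2}$, the target variance is $an/k$, which is the order achieved by the untruncated MinCount union. Ting [14, Section 5] remarks that this improvement has no evident analogue for HyperLogLog. Theorem 10 shows that no sketch of $o(k\log m)$ bits can provide it.

## 8. PAIRWISE MERGES

Ting [14, Section 13] raises the question of how to order pairwise merges. For the guarantees studied here, a random order preserves the optimal size up to an additive logarithmic term.

COROLLARY 11. *Under the assumptions of Theorem 9, an unbiased $w$-accurate estimate can be computed by pairwise merges along the random tree of Section 5. Every intermediate summary has expected length $O(K_m+\log(mU))$.*

PROOF. The summary at $v$ holds the pattern of $A_v$ in the families of its proper ancestors, and a counter $T_v$. Set $T_v=\hat D_v$ at leaves. A merge computes
$$T_v=\hat D_v+\tfrac12(T_{v0}+T_{v1}),$$
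discards the patterns for the family of $v$, and takes the OR of the others. The root counter is (1), and Lemma 2 bounds the length of each pattern.

Round each counter randomly, without bias, to an adjacent multiple of $\sqrt{w(m)}/2$. The rounding errors are uncorrelated with each other and with (1). They add variance at most $\sum_j2^j4^{-j}w(m)/16\le w(m)/8$. This fits in the slack of (2) when $n\ge1$, and all counters vanish when $n=0$. Since $\mathbb ET_v^2\le(mU)^{O(1)}$ and $w(m)\ge1/U$, a counter takes $O(\log(mU))$ expected bits. □

The next result shows why the scheme uses different hash functions on different machines, and why it randomizes the tree.

COROLLARY 12. *Under the assumptions of Theorem 9, $w$-accuracy requires summaries of $\Omega(1/w(m))$ expected bits in either of the following cases.*

*(a) All machines apply the same function of their set and $\omega$.*

*(b) The number $m$ is a power of two, and summaries are merged along a balanced binary tree with a fixed assignment of machines to leaves. In this case intermediate summaries are counted.*

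PROOF. Put $g=\lfloor m/4\rfloor$. Given four sets, copy each onto $g$ machines and leave any other machines empty. In case (a), four messages determine all the messages. In case (b), put each set on one quarter of the leaves, so that the four summaries at depth two determine the output.

Either way, we obtain a scheme for four machines that is accurate for the profile $f\mapsto w(gf)$. Theorem 9 gives size at least $c/w(g)$. Finally, $w(g)\le49w(m)$ because $m\le7g$. □

For $w(f)=\varepsilon^2/f$, these restrictions raise the leading term from $\varepsilon^{-2}\log m$ to at least a constant times $\varepsilon^{-2}m$.

## 9. MULTI-SET OPERATIONS

In OLAP, the sets have unequal sizes and the query is specified after sketching. A typical query is an intersection of unions, such as the users seen in any of several regions and on any of several days. If sketches may store item identifiers, a simpler construction gains from replication on all such queries. It uses random thresholds in the manner of precision sampling [1], together with the estimator of [4].

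Fix rates $p_i>0$, for example $p_i=k/|A_i|$. Let $h(x)$ be uniform on $(0,1)$ and let $t_i(x)$ be standard exponential. All these values are independent and public. Machine $i$ stores
$$S_i=\{x\in A_i:h(x)\le\theta_i(x)\},\qquad\theta_i(x)=\frac{p_i}{\max\{t_i(x),1/m\}}.$$

THEOREM 13. *The sample sizes satisfy $\mathbb E|S_i|\le(2+\ln m)p_i|A_i|$. Let $J_1,\dots,J_d\subseteq[m]$ be chosen independently of the hash values, and put $E=\bigcap_{u=1}^d\bigcup_{i\in J_u}A_i$. The samples give an unbiased estimate of $|E|$ with variance at most*
$$2\sum_{x\in E}\ \sum_{u=1}^d\Big(\sum_{i\in J_u:\,x\in A_i}p_i\Big)^{-1}.$$

PROOF. Splitting the expectation at $1/m$ and $1$ gives $\mathbb E[1/\max\{t_i(x),1/m\}]\le2+\ln m$. This proves the size bound.

For $x\in E$, let $\theta(x)=\min_u\max_{i\in J_u:\,x\in A_i}\theta_i(x)$. The item belongs to $\bigcap_u\bigcup_{i\in J_u}S_i$ exactly when $h(x)\le\theta(x)$. In that event each maximum is attained by a machine that stored $x$, so the reducer can compute $\theta(x)$. Give such an item weight $\max\{1,1/\theta(x)\}$, give all others weight zero, and sum the weights. For $x\in E$, the weights are independent, with mean one and variance at most $\mathbb E[1/\theta(x)]$.

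Fix $u$. Let $T=\{i\in J_u:x\in A_i\}$ and $p=\sum_{i\in T}p_i$. The minimum of $t_i(x)/p_i$ over $T$ has mean $1/p$, and is attained at $i$ with probability $p_i/p$. Evaluating $1/\theta_i(x)$ at that index gives
$$\mathbb E\min_{i\in T}\frac1{\theta_i(x)}\le\frac1p+\sum_{i\in T}\frac{p_i}{p}\cdot\frac1{mp_i}\le\frac2p.$$
Finally, $1/\theta(x)$ is at most the sum of these minima over $u$. □

With ordinary coordinated samples, the variance of an item in a union is governed by the largest rate among the sets containing it. Here it is governed by the sum of those rates.

## 10. DISCUSSION

The gain depends on the least replicated items. If a constant fraction of the items occur in only one set, then $\Phi=\Theta(nw(1))$ and $w$-accuracy reduces to the classical guarantee on that input. The improvement is largest when nearly all items are held by many machines.

The results concern sketch size and error. We have not optimized the constants or the running time, and we report no experiments. Lemma 1 uses an idealized infinite family of cells. The sampling sketch of Section 9 needs only two hash evaluations per item once its rate is fixed.

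The lower bound relies on each machine sending a single message. The corresponding tradeoff for interactive protocols remains open. It is also open whether Theorem 4(b) is tight for every profile, as it is for power laws.

## 11. CONCLUSION

The variance floor for merging overlapping sets comes from using one hash function everywhere. Sharing hash functions within random groups of every size removes it, without any assumption on the overlap. Under the conditions of Theorem 9, an error allowance of $w(f)$ for items of multiplicity $f$ costs $\Theta(\sum_{f\le m}1/(f^2w(f)))$ bits per machine, up to an additive $O(\log\log U)$, and no sketch does better.

## 12. REFERENCES

[1] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

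[3] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*, 2014.

[4] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. In *SIGMETRICS*, 2009.

[5] E. Cohen and H. Kaplan. Get the most out of your sample: optimal unbiased estimators using partial information. In *PODS*, 2011.

[6] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. In *ICDT*, 2016.

[7] I. Diakonikolas, D. M. Kane, J. C. H. Lee, T. Pittas, D. P. Woodruff, and S. Zhou. On fine-grained distinct element estimation. arXiv:2506.22608, 2025.

[8] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2), 1985.

[9] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24, 2015.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

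[11] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3), 1989.

[12] S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. In *STOC*, 2021.

[13] D. Ting. Streamed approximate counting of distinct elements: beating optimal batch methods. In *KDD*, 2014.

[14] D. Ting. Towards optimal cardinality estimation of unions and intersections with sketches. In *KDD*, 2016.

[15] D. Wang and S. Pettie. Better cardinality estimators for HyperLogLog, PCSA, and beyond. In *PODS*, 2023.

[16] D. P. Woodruff and Q. Zhang. An optimal lower bound for distinct elements in the message passing model. In *SODA*, 2014.

[17] D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. In *FOCS*, 2021.
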